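# Integer limits of the exponential penalty under the constant T–g product rule

Claude

*Autonomous unpublished manuscript*

Allran and Johnsen proposed resetting each factor of an exponential penalty function to $-Kn/|g_i(x_n)|$. We determine what the penalty term $\Sigma_n$ measures under this rule, for analytic convex programs satisfying a level-set condition, with exact minimisation and $K>1/e$. If there is a strictly feasible point and $we^w=K$, then $e^{wn}\Sigma_n$ converges to the number of constraints which can carry a positive Lagrange multiplier. No non-degeneracy is assumed. If there is no feasible point and the iterates are bounded, as they are for linear programs, then $e^{-K(n-1)}\Sigma_n$ converges to a positive integer $k$, and the summands single out $k$ constraints whose deletion restores feasibility. The threshold $1/e$ is sharp.

---

Allran and Johnsen (1970) solve constrained problems by minimising $f(x)+\sum_i\exp[T_ig_i(x)]$ for a sequence of negative factors $T_i$. At the end of their paper they describe the 'constant $T$–$g$ product method', in which each factor is made inversely proportional to the latest absolute value of its constraint. They found the rule useful but had no theory for it. Their convergence theorem does not cover it, since the factors are not known in advance to be monotone or to diverge. We know of no later analysis.

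The rule removes the scale of every constraint, so one may ask what information is left in the size of the penalty term. Under the hypotheses below, the answer is that it counts constraints. Its exponential rate depends only on $K$ and on whether the problem is strictly feasible or has no feasible point. The coefficient of the exponential is an integer.

The closest precedent known to us concerns another algorithm. For linear programs, Tsuchiya and Muramatsu (1995) showed that affine scaling with step fraction at most $2/3$ has an asymptotic ratio independent of the problem, and that its dual estimates tend to an analytic centre. Here the coefficient is determined as well as the ratio, the constraints may be nonlinear, and strict complementarity may fail. For exponential penalties with one common factor, the linear programming trajectory was analysed by Cominetti and San Martín (1994). Alvarez, Carrasco and Champion (2012) proved dual convergence of penalty methods for convex programs, under a condition on the objective values. Tseng and Bertsekas (1993) use individual factors, but tie them to the multipliers. Wright (2003) identifies the constraints which can carry a positive multiplier by a local procedure requiring second-order conditions, which we do not need.

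On convex problems with no feasible point, called no-domain problems by Allran and Johnsen, augmented Lagrangian methods approach the violation of least norm (Chiche and Gilbert, 2016; Andrews, Carpentier and Taylor, 2025). The present rule turns out to be closer to reweighted $\ell_1$ minimisation (Candès, Wakin and Boyd, 2008), which Purkait, Zach and Eriksson (2018) apply to inconsistent constraints with a fixed regularisation of the weights. We have found no counterpart of the integer limit in that work.

## Description of the method

The problem is to minimise $f(x)$ over the domain
$$D=\{x\in E^N\mid g_i(x)\ge0,\ i=1,\dots,m\}.$$
Two hypotheses are in force throughout.

1. The functions $f$ and $-g_i$ are finite and convex on $E^N$.
2. The function $\varphi=\max(f,-g_1,\dots,-g_m)$ has bounded level sets.

If $D\ne\emptyset$, hypothesis 2 says that the solution set is non-empty and bounded. We then write $x^*$ for a solution and $f_0=f(x^*)$. A point is *strictly feasible* if every $g_i$ is positive there.

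We work with the positive factors $t=-T$. Fix $K>0$ and any $t_{i1}>0$. Let $x_n$ be any minimiser of
$$F_n(x)=f(x)+\sum_i\exp[-t_{in}g_i(x)],$$
where, for $n\ge2$,
$$t_{in}=c_n/|g_i(x_{n-1})|,\qquad c_n=K(n-1).$$
Allran and Johnsen suggest $K=2,3,4$. The rule is undefined if some $g_i(x_n)$ is exactly zero, and by a *run* we mean an infinite sequence $\{x_n\}$ in which this does not occur.

Minimisers exist. By convexity and hypothesis 2,
$$|x|\le C(1+\varphi(x)^+),\qquad -f(x)\le C(1+|x|),\qquad g_i(x)\le C(1+|x|).\tag{1}$$
On a level set of $F_n$ we therefore have $\varphi(x)^+=O(\log(2+|x|))$, so that $x$ is bounded.

Put
$$s_{in}=t_{in}g_i(x_n),\qquad \Sigma_n=\sum_ie^{-s_{in}},\qquad \mu_{in}=t_{in}e^{-s_{in}}.$$
Thus $\Sigma_n$ is the penalty term and $\mu_n$ is the usual multiplier estimate. The definitions give
$$\mu_{in}g_i(x_n)=s_{in}e^{-s_{in}}\le1/e,\tag{2}$$
$$\mu_{in}|g_i(x_{n-1})|=c_ne^{-s_{in}},\qquad g_i(x_n)=|g_i(x_{n-1})|\,s_{in}/c_n.\tag{3}$$
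The functions $F_n$ and $f-\mu_n\cdot g$ have the same subdifferential at $x_n$. Hence
$$f(x)-\mu_n\cdot g(x)\ge f(x_n)-\mu_n\cdot g(x_n)\quad\text{for all }x.\tag{4}$$
When $D\neq\emptyset$, taking $x=x^*$ shows that the dual gap
$$\delta_n=f_0-f(x_n)+\mu_n\cdot g(x_n)$$
is non-negative. The letters $C$ and $b$ denote positive constants which may depend on the run but not on $n$.

## Convergence of the method

The first question is whether a run can escape to infinity.

**Theorem 1:**

If $K>1/e$, and either $D\neq\emptyset$ or $f$ and all the $g_i$ are affine, then every run is bounded. If $K\le1/e$, the problem $f(x)=g(x)=x$ has an unbounded run.

*Proof:*

For $f=g=x$ we have $\mu_n=1$. The run is determined by $s_1=\log t_1$, $x_n=s_ne^{-s_n}$ and $|x_n|=Kne^{-s_{n+1}}$. If $K\le1/e$, choose $\ell>0$ with $\ell e^{-\ell}=K$. Then $s_n=-\ell n$ solves these equations, and $x_n\to-\infty$.

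For the first assertion we find constants such that $G_n=C_0-f(x_n)\ge3$ and
$$-g_i(x_{n+1})\le C+|g_i(x_n)|\frac{\log G_{n+1}}{Kn},\tag{5}$$
$$G_{n+1}\le C+G_n\max\Big\{1,\frac{\log G_{n+1}}{Kn}\Big\}.\tag{6}$$

Suppose $D\ne\emptyset$, and take $C_0=f_0+m+3$. Since $F_n(x_n)\le F_n(x^*)\le f_0+m$, we have $G_n\ge\Sigma_n+3$. So $-s_{in}\le\log G_n$, and (3) gives (5) without the additive constant. By (2),
$$\delta_n+\sum_i\mu_{in}|g_i(x_n)|\le G_n.$$
By (4), $f_0-f(x_{n+1})\le\delta_n-\mu_n\cdot g(x_{n+1})$. Together these give (6).

Suppose instead that the data are affine. Every $\mu_n$ lies in the polyhedron $\{\mu\ge0\mid\nabla f=\sum\mu_i\nabla g_i\}$. Write
$$\mu_n=\bar\mu_n+\sum_l\alpha_{ln}y^l,\qquad\alpha_{ln}\ge0,$$
where $\bar\mu_n$ is in the convex hull of its vertices and the $y^l\ge0$ generate its extreme rays. Each $y^l\cdot g$ is a constant function, and $|f-\bar\mu_n\cdot g|\le C$ everywhere. Since $\bar\mu_n\le\mu_n$, (2) gives
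$$\sum_i\bar\mu_{in}|g_i(x_n)|\le C-f(x_n).$$
If $-g_i(x_n)$ exceeds a suitable fixed constant, the constancy of $y^l\cdot g$ implies
$$\alpha_{ln}y_i^l|g_i(x_n)|\le2\sum_j\alpha_{ln}y^l_jg_j(x_n)^+\le2m/e.$$
For $C_0$ large we thus have $G_n\ge3$ and $\sum_i\bar\mu_{in}|g_i(x_n)|\le G_n$. For every such $i$ we also have $|s_{in}|e^{|s_{in}|}\le G_n$, and so $|s_{in}|\le\log G_n$. This proves (5). Substituting (5) in $G_{n+1}\le C-\bar\mu_n\cdot g(x_{n+1})$ proves (6).

Now let $\kappa=1/(eK)<1$ and $L_n=\log(G_n+Cn)$, with $C$ as in (6). Since $\max(1,y)\le e^{y/e}$ for $y\ge0$, (6) gives $L_{n+1}\le L_n+(\kappa L_{n+1}+2)/n$. Equivalently,
$$(1-\kappa/n)(L_{n+1}+2/\kappa)\le L_n+2/\kappa.$$
Hence $L_n=O(n^\kappa)=o(n)$.

Put $A_n=1+\max_i(-g_i(x_n))^+$. As $f(x_n)\le C_0$, (1) shows that $|x_n|$ and $|g_i(x_n)|$ are $O(A_n)$. Then (5) gives $A_{n+1}\le C+o(1)A_n$, and the run is bounded. ∎

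Suppose now that there is a strictly feasible point. The set of Lagrange multipliers
$$\Lambda=\{\lambda\ge0\mid f(x)-\lambda\cdot g(x)\ge f_0\text{ for all }x\}$$
is then non-empty, convex and compact. Let $P$ be the set of $i$ such that $\lambda_i>0$ for some $\lambda\in\Lambda$, and let $p=|P|$. Note that $p\ge1$ whenever $f_0>\inf_{E^N}f$. Define
$$we^w=K,\qquad\epsilon_n=wne^{-wn}.$$

**Theorem 2:**

Suppose there is a strictly feasible point and the run is bounded. Then $x_n$ is strictly feasible for large $n$, $\Sigma_n=O(e^{-wn})$, and
$$\limsup\,(f(x_n)-f_0)/\epsilon_n\le m.$$
If $p\ge1$, then also $\liminf\,(f(x_n)-f_0)/\epsilon_n\ge1$ and $\liminf e^{wn}\Sigma_n\ge1$.

*Proof:*

Inserting a strictly feasible point in (4) and using (2) shows that $\mu_n$ is bounded. By (3), $e^{-s_{in}}=O(1/n)$, so $s_{in}\to\infty$ and $x_n$ is eventually strictly feasible. From here on $n$ is taken large.

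The non-negative numbers $f(x_n)-f_0$ and $\delta_n$ have sum $\sum_i s_{in}e^{-s_{in}}\to0$. By (4), every cluster point of $\mu_n$ is therefore in $\Lambda$. Introduce
$$a_n=\frac{f(x_n)-f_0}{\epsilon_n},\qquad d_n=\frac{\delta_n}{\epsilon_n},\qquad z_{in}=\frac{g_i(x_n)}{\epsilon_n},$$
$$u_{in}=wn-s_{in},\qquad q_{in}=e^{u_{in}},\qquad h_n=\frac1{wn},$$
and $\theta_n=\epsilon_n/\epsilon_{n-1}=wn/c_n\to e^{-w}<1$. Equations (3) become
$$q_{in}=\mu_{in}z_{i,n-1},\qquad z_{in}=z_{i,n-1}(1-h_nu_{in}).\tag{7}$$
The definition of $\delta_n$, and (4) at $x=x_{n-1}$, give
$$a_n+d_n=\mu_n\cdot z_n=\sum_iq_{in}(1-h_nu_{in}),\qquad\sum_iq_{in}\le a_{n-1}+\theta_nd_n.\tag{8}$$
Write $1-hu=(1-h)+h(1-u)$ and use $e^u(1-u)\le1$. Then (8) yields
$$a_n+(1-\theta_n)d_n\le(1-h_n)a_{n-1}+mh_n.$$
Since $\sum h_n=\infty$, we obtain $\limsup a_n\le m$. It follows that $d_n$ is bounded, and by (8) so is $\sum_iq_{in}=e^{wn}\Sigma_n$.

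Let $i\in P$, let $\lambda\in\Lambda$ maximise $\lambda_i$, and take $M>\lambda_i$. Then $\limsup\mu_{in}<M$. By (7), $z_{i,n-1}<1/M$ implies $z_{in}\ge z_{i,n-1}(1+bh_n)$, while always $z_{in}\ge z_{i,n-1}(1-Ch_n)$. Hence $\liminf z_{in}\ge1/M$. As $a_n\ge\lambda\cdot z_n\ge\lambda_iz_{in}$, we obtain $\liminf a_n\ge1$. Finally, (8) gives $a_n\le\sum_iq_{in}+mh_n/e$. ∎

No differentiability has been used. When $p\ge1$, the $n$th root of the error tends to $e^{-w}=w/K$, whatever the degeneracy of the problem. **Table 1** lists this ratio for the suggested values of $K$.

**Table 1. The asymptotic ratio**

| $K$ | $w$ | $w/K$ |
|---|---|---|
| 2 | 0.8526 | 0.4263 |
| 3 | 1.0499 | 0.3500 |
| 4 | 1.2022 | 0.3005 |

## Lagrange multipliers and the exact error

In this section we keep the hypotheses and notation of Theorem 2 and assume also that $f$ and the $g_i$ are real analytic. Let $\lambda^*$ be the *analytic centre* of $\Lambda$, the unique maximiser of $\prod_{i\in P}\lambda_i$ on $\Lambda$. If $p=0$, then $\lambda^*=0$. Put
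$$r_n=a_n-\lambda^*\cdot z_n\ge0,\qquad Q_n=\sum_{i\notin P}q_{in}.$$
Since $r_n\ge0$ and $a_n$ is bounded, $z_{in}$ is bounded for $i\in P$.

Two lemmas are needed to dispose of the constraints outside $P$, some of which may bind at the solution. Write
$$\Delta_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y).$$
The first lemma bounds a local form of the symmetry coefficient of Bauschke, Bolte and Teboulle (2017).

**Lemma 1:**

If $\phi$ is convex and analytic and $B$ is a closed ball, then $\Delta_\phi(x,x^*)\le C\Delta_\phi(x^*,x)$ for all $x\in B$.

*Proof:*

Let $\psi(t,x)=\partial_t^2\phi(x^*+t(x-x^*))\ge0$. Then
$$\Delta_\phi(x,x^*)=\int_0^1(1-t)\psi\,dt,\qquad\Delta_\phi(x^*,x)=\int_0^1t\psi\,dt.$$
If the claim fails, the closure of the semianalytic set
$$\{(x,\sigma)\mid x\in B,\ \sigma>0,\ \Delta_\phi(x^*,x)<\sigma\Delta_\phi(x,x^*)\}$$
contains a point with $\sigma=0$. By the curve selection lemma (Łojasiewicz, 1965), there is an analytic arc $(x(\tau),\sigma(\tau))$ which passes through that point at $\tau=0$ and lies in the set for small $\tau>0$.

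The function $\psi(t,x(\tau))$ is analytic and not identically zero. It therefore equals $\tau^j(\psi_0(t)+O(\tau))$ for some $j$, uniformly on $[0,1]$, with $\psi_0\ge0$ not identically zero there. So $\int t\psi\big/\int(1-t)\psi$ has a positive limit as $\tau\downarrow0$. But this ratio is less than $\sigma(\tau)\to0$. ∎

Call $n$ *regular* if $u_{in}\ge-m-1$ for every $i\in P$.

**Lemma 2:**

For large regular $n$, $\ r_n+Q_n\le Cd_n+O(h_n^2)$.

*Proof:*

The function $\ell_n=f-\mu_n\cdot g$ has its minimum at $x_n$, so
$$\delta_n=\mu_n\cdot g(x^*)+\Delta_{\ell_n}(x^*,x_n),\tag{9}$$
and both terms are non-negative. For regular $n$, (7) bounds $\mu_{in}$ away from zero on $P$. Hence $\lambda\le C\mu_n$ for all $\lambda\in\Lambda$. Applying Lemma 1 to $f$ and each $-g_i$, and adding, we get
$$a_n-\lambda\cdot z_n=\Delta_{f-\lambda\cdot g}(x_n,x^*)/\epsilon_n\le Cd_n\qquad(\lambda\in\Lambda).\tag{10}$$
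In particular $r_n\le Cd_n$.

The gradients and Hessians of the $\ell_n$ are uniformly bounded near $x^*$. A gradient step from $x^*$ therefore shows that
$$|\nabla\ell_n(x^*)|^2\le C(\ell_n(x^*)-\ell_n(x_n))\le C\delta_n.$$
Now $\Lambda$ is the solution set of the linear system
$$\lambda\ge0,\qquad\lambda\cdot g(x^*)=0,\qquad\nabla f(x^*)=\sum_i\lambda_i\nabla g_i(x^*).$$
The distance to the solution set of a consistent linear system is at most a constant times the residual (Hoffman, 1952). In view of (9), some $\lambda_n\in\Lambda$ satisfies $|\lambda_n-\mu_n|=O(\delta_n^{1/2})=O(h_n^2)$. By (8) and (10),
$$\sum_{i\notin P}\mu_{in}z_{in}=a_n+d_n-\lambda_n\cdot z_n+O(h_n^2)\le Cd_n+O(h_n^2).$$
Lastly, $\mu_{in}z_{in}=q_{in}(1-h_nu_{in})\ge q_{in}/2$, since $u_{in}$ is bounded above. ∎

**Theorem 3:**

Suppose $f$ and the $g_i$ are analytic, there is a strictly feasible point, and the run is bounded (as it is when $K>1/e$). Then $e^{wn-s_{in}}$ tends to $1$ for $i\in P$ and to $0$ for $i\notin P$. Moreover,
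$$e^{wn}\Sigma_n\to p,\qquad\frac{f(x_n)-f_0}{wne^{-wn}}\to p,\qquad\mu_n\to\lambda^*.$$

*Proof:*

By (8),
$$a_n+(1-\theta_n)d_n\le a_{n-1}-h_n\sum_iq_{in}u_{in}.\tag{11}$$
For $i\notin P$ and any $b>0$ we have $-h_nq_{in}u_{in}\le h_nq_{in}^{1/2}\le bq_{in}+h_n^2/(4b)$. With $b$ small, Lemma 2 then gives, for regular $n$,
$$a_n+b(r_n+Q_n)\le a_{n-1}-h_n\sum_Pq_{in}u_{in}+O(h_n^2).\tag{12}$$

As in the analysis of affine scaling, we use a logarithmic potential. Put $y_{in}=\lambda_i^*z_{in}$ and
$$\Psi_n=a_n-p-\sum_P\log y_{in}=r_n+\sum_P(y_{in}-1-\log y_{in})\ge0.$$
By (7),
$$-\log(y_{in}/y_{i,n-1})\le h_n\max(u_{in},-m-1)+O(h_n^2).$$
For regular $n$, (12) gives
$$\Psi_n-\Psi_{n-1}\le-bQ_n-h_n\sum_P(q_{in}-1)u_{in}+O(h_n^2),$$
and each $(q_{in}-1)u_{in}$ is non-negative.

For irregular $n$ we use (11). Every index contributes at most $h_n/e$, apart from $O(h_n^2)$, and one contributes at most $h_n(1/e-m-1)$. So $\Psi_n-\Psi_{n-1}\le-h_n+O(h_n^2)$.

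Since $\sum h_n^2<\infty$, the sequence $\Psi_n$ converges and the displayed decrements are summable. Since $\sum h_n=\infty$, there is a subsequence of regular $n$ on which $Q_n\to0$ and $q_{in}\to1$ for $i\in P$. We may assume that $\mu_n\to\lambda\in\Lambda$ on it. There $\limsup a_n\le p$ by (8). Also $\mu_{in}z_{in}\to1$ for $i\in P$, so that $\lambda_i>0$ and $y_{in}\to\lambda_i^*/\lambda_i$. Consequently
$$\lim\Psi_n\le\sum_P\log(\lambda_i/\lambda_i^*)\le0.$$
Thus $\Psi_n\to0$. Along the whole sequence, $r_n\to0$, $y_{in}\to1$ for $i\in P$, and $a_n\to p$.

It remains to show that the $q_{in}$ converge along the whole sequence. By (7),
$$r_n-r_{n-1}=a_n-a_{n-1}+h_n\sum_Py_{i,n-1}u_{in}.$$
For regular $n$ the $u_{in}$ with $i\in P$ are bounded, and (12) gives
$$r_n+b(r_n+Q_n)+h_n\sum_P(q_{in}-1)u_{in}\le r_{n-1}+o(h_n).\tag{13}$$
For large irregular $n$, each term $(y_{i,n-1}-q_{in})u_{in}$ with $i\in P$ is at most $o(1)$, and one is at most $-0.8(m+1)$. Hence (11) gives $r_n\le r_{n-1}-h_n$.

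Fix $\eta>0$ and put $b'=\min(1,b\eta/2)$. We have shown that, for all large $n$,
$$r_n\le\eta h_n\quad\text{or}\quad r_n\le r_{n-1}-b'h_n.$$
The first alternative occurs infinitely often, because $r_n\ge0$. Once it occurs at a large index it persists, because $\eta h_{n-1}-b'h_n\le\eta h_n$. So $r_n=o(h_n)$.

Every large $n$ is therefore regular. Now (13) gives $Q_n\to0$ and $q_{in}\to1$ for $i\in P$, and (7) gives $\mu_{in}\to\lambda_i^*$ on $P$. The other components of $\mu_n$ tend to zero, since all its cluster points are in $\Lambda$. ∎

## The case of no-domain

We return to general convex data, and treat the problems which have no strictly feasible point.

**Theorem 4:**

Suppose the run is bounded.

(i) If $D\ne\emptyset$ but no point is strictly feasible, then $1\le\Sigma_n\le m+o(1)$.

(ii) If $D=\emptyset$, then $1-o(1)\le e^{-K(n-1)}\Sigma_n\le m+o(1)$.

*Proof:*

In case (i), some $g_i(x_n)$ is negative, so $\Sigma_n\ge1$. Also $\Sigma_n\le m+f_0-f(x_n)$, which is bounded. By (3), $-g_i(x_n)\le C/n$. All cluster points are therefore feasible, and $\liminf f(x_n)\ge f_0$.

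For (ii), and for the rest of this section, put $v_i=-g_i$ and $v_{in}=v_i(x_n)$, and change the normalisation to
$$u_{in}=-s_{in}-c_n,\qquad q_{in}=e^{u_{in}},\qquad Z_n=\sum_iq_{in},\qquad\nu_{in}=\mu_{in}e^{-c_n}/c_n.$$
Equations (3) become
$$v_{in}=|v_{i,n-1}|(1+u_{in}/c_n),\qquad\nu_{in}|v_{i,n-1}|=q_{in}.\tag{14}$$
For $x$ in any fixed bounded set, (4) and the inequality $F_n(x_n)\le F_n(x)$ give
$$\sum_i\nu_{in}(v_i(x)-v_{in})\ge-Ce^{-c_n}/c_n,\tag{15}$$
$$Z_n\le\sum_i\exp\Big[c_n\Big(\frac{v_i(x)}{|v_{i,n-1}|}-1\Big)\Big]+Ce^{-c_n}.\tag{16}$$
Taking $x=x_{n-1}$ in (16) gives $Z_n\le m+o(1)$.

Let $\omega_{in}=\nu_{in}|v_{in}|$. By (2), $\omega_{in}-\nu_{in}v_{in}\le e^{-c_n}/c_n$. Taking $x=x_{n+1}$ in (15) and using (14), we obtain
$$\sum_i\omega_{in}u_{i,n+1}\ge-Ce^{-c_n}.\tag{17}$$
Since $D=\emptyset$ and the run is bounded, $\max_iv_{in}$ is bounded away from zero. So $-s_{in}\ge bc_n$ for some $i$, and
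$$e^{c_n}\sum_i\omega_{in}=\sum_i|s_{in}|e^{-s_{in}}/c_n\to\infty.$$
By (17), $\max_iu_{i,n+1}\ge-o(1)$, which is the lower bound. ∎

**Corollary:**

Let $K>1/e$. For any run, $D=\emptyset$ if and only if $|x_n|+\Sigma_n$ is unbounded.

*Proof:*

Combine Theorems 1, 2 and 4. ∎

With analytic constraints, the quantity in Theorem 4(ii) has an integer limit. For a set $V$ of indices, let
$$D_V=\{x\mid g_j(x)\ge0\text{ for all }j\notin V\}.$$

**Theorem 5:**

Suppose the $g_i$ are analytic, $D=\emptyset$, and the run is bounded (as it is for affine data when $K>1/e$). Then there is a set $V$ of $k\ge1$ constraints with the following properties.

(i) $e^{-K(n-1)-s_{in}}$ tends to $1$ for $i\in V$ and to $0$ for $i\notin V$. In particular,
$$e^{-K(n-1)}\Sigma_n\to k.$$

(ii) Every cluster point $\bar x$ of the run violates exactly the constraints in $V$. Hence $D_V\neq\emptyset$.

(iii) Every such $\bar x$ minimises $\sum_{i\in V}g_i(x)/g_i(\bar x)$ over $D_V$.

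*Proof:*

The $q_{in}$ are bounded, and hence so are $q_{in}|u_{in}|$ and $q_{in}u_{in}^2$. By (14), $\nu_{in}v_{in}=q_{in}+O(1/n)$.

*Step 1: a small violation has a small summand.* Let $x_n\to\bar x$ along a subsequence, and put $I=\{i\mid v_i(\bar x)>0\}$. For $i\in I$, $\nu_{in}$ is bounded on the subsequence. So (15) at $x=\bar x$ gives $\sum_{j\notin I}\nu_{jn}v_{jn}\le o(1)$, that is,
$$q_{jn}\to0\quad\text{on the subsequence, whenever }v_j(\bar x)\le0.\tag{18}$$
By compactness, there is a $\beta>0$ such that, for large $n$,
$$v_{jn}\le2\beta\quad\text{implies}\quad u_{jn}\le-1.\tag{19}$$

*Step 2: the violations at a cluster point cannot be improved.* Let $x_n\to\bar x$ along a subsequence, and let $y$ satisfy $v_i(y)\le v_i(\bar x)^+$ for all $i$. We claim that $v_l(y)=v_l(\bar x)$ whenever $v_l(\bar x)>0$.

Suppose this fails for some $l$, and put $d=(y-\bar x)/2$. By (4),
$$\sum_i\mu_{in}(v_i(x_n+d)-v_{in})\ge-C.$$
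If $v_i(\bar x)<0$, the $i$th term is bounded, by (2).

If $v_i(\bar x)\ge0$, then either $v_i(\bar x+d)<v_i(\bar x)$, or $v_i$ is constant on the segment from $\bar x$ to $y$. In the second case $v_i$ is constant on the whole line, by analyticity. It is then constant on each parallel line, by convexity (Rockafellar, 1970, Section 8). In both cases the $i$th term is eventually non-positive.

The $l$th term tends to $-\infty$, because $v_l(\bar x+d)<v_l(\bar x)$ and $\mu_{ln}\ge t_{ln}\to\infty$. This is a contradiction.

*Step 3: violations do not jump.* Let $x_{n-1}\to x'$ and $x_n\to x''$ along a subsequence. By (14), $v_i(x'')\le|v_i(x')|$. For small $\tau>0$, Step 2 therefore applies with $\bar x=x'$ and $y=x'+\tau(x''-x')$. Together with convexity, it shows that $v_i(x'')=v_i(x')$ whenever $v_i(x')>0$.

Step 2 now applies with $\bar x=x''$ and $y=x'$, and gives the same equality whenever $v_i(x'')>0$. Hence $v_{in}^+-v_{i,n-1}^+\to0$ along the whole run.

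*Step 4: the set $V$.* Fix $0<\eta\le\beta$. For large $n$, Step 3, (14) and (19) show that
$$v_{j,n-1}\le\beta\quad\text{implies}\quad v_{jn}^+\le\max\{\eta,\ (1-1/c_n)v_{j,n-1}^+\}.$$
Since $\sum1/c_n=\infty$ and $\eta$ is arbitrary, each $j$ has either $v_{jn}^+\to0$, or $v_{jn}>\beta$ for all large $n$. Let $V$ consist of the indices of the second kind. It is non-empty because $D=\emptyset$. This proves (ii), and (18) gives $q_{jn}\to0$ for $j\notin V$.

*Step 5: the product of the violations converges.* Let $\Phi(x)=\sum_V\log v_i(x)$ and $\Phi_n=\Phi(x_n)$. This sequence is bounded for large $n$. By (14) and $u\le e^u-1$,
$$\Phi_n-\Phi_{n-1}\le\sum_Vu_{in}/c_n\le(Z_n-k)/c_n.\tag{20}$$
Let $x_{n-1}\to\bar x$ along a subsequence. Take $y\in D_V$, $\sigma\ge0$ and $A>0$, and use in (16) the convex combination
$$x=x_{n-1}+\frac A{c_n}(\bar x-x_{n-1})+\frac\sigma{c_n}(y-x_{n-1}).$$
Bound each $v_i(x)$ by convexity. Since $\bar x,y\in D_V$, every term with $i\notin V$ is at most $e^{-A}$. Letting $n\to\infty$ and then $A\to\infty$, we find that on the subsequence
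$$\limsup Z_n\le\sum_V\exp\Big[\sigma\Big(\frac{v_i(y)}{v_i(\bar x)}-1\Big)\Big].\tag{21}$$
The choice $\sigma=0$ shows that $\limsup Z_n\le k$ for the whole run.

Let $B$ be a closed ball containing the run. Let $S$ be the set of $x\in B\cap D_V$ such that $v_i(x)\ge\beta$ for $i\in V$ and
$$\sum_Vv_i(y)/v_i(x)\ge k\quad\text{for all }y\in B\cap D_V.$$
A set defined from analytic inequalities on compact boxes, using Boolean operations and quantifiers, is a finite union of connected $C^1$ manifolds (van den Dries and Miller, 1996). This applies to $S$. If $x(\tau)$ is a $C^1$ curve in $S$, then $\sum_Vv_i(x(\tau))/v_i(x(\tau_0))$ is least at $\tau_0$. Its derivative there, which is the derivative of $\Phi(x(\tau))$, must vanish. So $\Phi(S)$ is finite.

We finish this step by an argument familiar in stochastic approximation (Benaïm, Hofbauer and Sorin, 2005). If $\Phi_n$ does not converge, choose a closed interval $J$ of positive length, strictly between its lower and upper limits and disjoint from $\Phi(S)$. At a cluster point $\bar x\notin S$, the right side of (21) is less than $k$ for some $y$ and small $\sigma$. For large $n$, therefore, $\Phi_{n-1}\in J$ implies $Z_n<k$, and so $\Phi_n<\Phi_{n-1}$. By (20) the upward increments of $\Phi_n$ tend to zero. Thus $\Phi_n$ can cross $J$ upwards only finitely often, a contradiction.

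*Step 6: the summands converge.* Taking $x=x_{n-1}$ in (15) and using (14) gives
$$\sum_iq_{in}u_{in}\le Ce^{-c_n}.\tag{22}$$
We have $\omega_{in}=q_{in}\xi$, where $\xi=|1+u_{in}/c_n|$. Since $|\xi-1|\le|u_{in}|/c_n$ and $|\xi\log\xi|\le|\xi-1|+|\xi-1|^2$,
$$\omega_{in}(1-\log\omega_{in})=q_{in}(1-u_{in})+O(1/n).$$
Apply the inequality $e^u\ge\omega(1+u-\log\omega)$ with $u=u_{i,n+1}$ and $\omega=\omega_{in}$, and sum over $i$. By (17) and (22),
$$Z_{n+1}\ge Z_n-C/n.$$

Suppose $Z_n\le k-2\eta$ for arbitrarily large $n$, where $\eta>0$. For a small fixed $b$, we then have $Z_l\le k-\eta$ throughout $(1-b)n\le l\le n$. By (20), $\Phi_l$ falls by at least $b\eta/K-o(1)$ over this range, contrary to Step 5. Hence $Z_n\to k$.

Since $q_{jn}\to0$ off $V$, (22) now gives
$$\sum_V(q_{in}\log q_{in}-q_{in}+1)\le k-Z_n+o(1)\to0.$$
The function $q\log q-q+1$ is non-negative and vanishes only at $q=1$. This proves (i). Finally, the left side of (21) is $k$, and differentiating its right side at $\sigma=0$ proves (iii). ∎

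## Behaviour in four one-variable problems

The following examples mark the limits of the results. Each satisfies hypotheses 1 and 2.

*Continuous differentiability is not enough in Theorem 3.* Take $K=e$, so that $w=1$, and $g(x)=x$. Put
$$s_n=n+\tfrac12,\qquad x_1=1,\qquad x_{n+1}=\frac{x_ns_{n+1}}{en},\qquad\mu_n=\frac{s_ne^{-s_n}}{x_n}.$$
Then $x_n$ decreases to zero, and so does $\mu_n$, since $\mu_{n+1}/\mu_n=n/(n+\frac12)$. There is therefore an even convex $C^1$ function $f$ with $f'(x_n)=\mu_n$. With $t_1=3/2$, the sequence $\{x_n\}$ is a run, and $e^{wn}\Sigma_n=e^{-1/2}$.

*There is no integer limit in case (i) of Theorem 4.* Take $f=0$, $g_1=g_2=x$ and $g_3=-x$, with equal initial factors. The factors remain equal, and
$$\Sigma_n=\min_x(2e^{-tx}+e^{tx})=2\sqrt2.$$

*Boundedness cannot be dropped from Theorem 5.* Take $f=0$, $g_1=-e^{-x}$ and $g_2=-e^{x/2}$. Writing $x=x_{n-1}+u/c_n$, we have
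$$Z_n=\min_u\big\{\exp[c_n(e^{-u/c_n}-1)]+\exp[c_n(e^{u/(2c_n)}-1)]\big\}.$$
The expression in braces is at least $e^{-u}+e^{u/2}$ and tends to it pointwise. So $Z_n\to3\cdot2^{-2/3}$, which is not an integer. By Theorem 5, every run of this problem is unbounded.

*The set $V$ need not be minimal.* Take $f=0$ with the constraints $g_1=1-x$ and $g_2=x-2$ considered by Allran and Johnsen, and equal initial factors. Then $x_n=3/2$ and $k=2$, although one deletion would suffice. In general $k$ is only an upper bound on the number of deletions needed.

All the limits above assume exact minimisation. We have not estimated how large $n$ must be before $p$ or $k$ can be read off by rounding, and we do not claim that $x_n$ itself converges when the solution is not unique.
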